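# The Price of an Unknown Sampling Design in Smooth Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Local smoothing recovers a low-rank slice of a smooth tensor field at the classical nonparametric rate when the sampling distribution is known. Scalar regression and static completion do not need this knowledge, but we show that their combination does. Consider $n$ noisy entries of an $\alpha$-smooth field over a $d$-dimensional domain. Each slice has $N$ entries, and the target slice has $\kappa$ degrees of freedom. The sampling probabilities are unknown, nearly uniform, and $\gamma$-smooth in the location. We give an estimator whose mean squared error is, up to logarithms, at most
$$
\Big(\frac{\kappa}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}+\Big\{\Big(\frac{\kappa}{n}\Big)^{1+\gamma}\min\Big(1,\frac Nn\Big)^{\alpha-1}\Big\}^{\frac{2}{2+2\gamma+d}}.
$$
No estimator improves on this by a polynomial factor if $\gamma=0$ or if $N\ge n^{1+c}$. With a known design, only the first term is present. Thus, under rough sampling, the classical rate survives exactly when the smoothing window already holds about one observation per entry. Under severe undersampling, the usable smoothness drops from $\alpha$ to $\min(\alpha,1+\gamma)$.

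## 1 Introduction

Many arrays are recorded along time or space, with few entries seen at each location. When the array varies smoothly, a slice of interest can be completed by pooling nearby observations. The chance that a given entry is observed often changes with the location too, in a way the analyst does not control.

The optimal rate is understood when the design is known. Zhou (2019) obtained minimax rates for low-rank matrix-valued functions under uniform sampling. Chen et al. (2024) combined kernel weights with the known-design criterion of Koltchinskii et al. (2011), and remarked that time-varying designs lead to the same order of error. Huang et al. (2026) extended this approach to tensor fields. For twice differentiable fields, their Theorem 3 and Corollary 4 give squared error of order $n^{-4/(d+4)}$. The bound involves the ranks of the target slice alone, and neighboring slices need only vary smoothly. They assume that the design operator is known and constant over the window, and they list varying operators and nonuniform sampling as future work.

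There are good reasons to expect that knowledge of the design is dispensable. Static matrix completion retains its rate under unknown, nearly uniform sampling (Klopp, 2014). Local polynomial regression retains its rate without knowledge of the design density (Fan, 1992). However, local polynomials remove design bias by estimating derivatives, and the derivatives of a field can be far more complex than the target slice. We determine how much this costs any estimator.

The paper makes three contributions. First, we prove a lower bound showing that an unknown, drifting design changes the exponent of the minimax rate. This happens even if all sampling probabilities are within an arbitrarily small fixed relative error of uniform. Second, we match the exponent by detrending each entry before fitting the low-rank slice. For rough designs this gives the exponent at every sample size, with three distinct regimes. Third, we identify thresholds in sample size and design smoothness at which the known-design rate returns. We also show that the obstruction persists when every slice has low, though larger, rank.

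That knowledge of an ancillary design can matter was emphasized by Robins and Ritov (1997). Related effects arise with correlated random coefficients (Graham and Powell, 2012), many discrete confounders (Zeng et al., 2024), and treatment effects under rough designs (Hou and Li, 2026). Closest in method is the work of Aronow and Lopatto (2026) on variance estimation, which builds priors with prescribed density-weighted moments at finitely many design points. Our priors follow the same principle. We realize it through Hermite polynomials and the fact that conditioning a log-Gaussian intensity on its points shifts the Gaussian field (Coeurjolly et al., 2017). To our knowledge, the second term of the rate above is new, both as an upper and as a lower bound.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

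## 2 Model and Estimation

### 2.1 Completion under a drifting design

Fix integers $k\ge2$ and $d\ge1$, and reals $\alpha>1$, $\gamma\ge0$ and $\delta\in(0,1/2]$. Constants $c,C$ depend only on these unless stated otherwise. Tensors have order $k$, side $p$ and $N=p^k$ entries, indexed by $\omega$. Write $\|\cdot\|_N=\|\cdot\|_F/\sqrt N$. For simplicity let $2r$ divide $p$, and define
$$
\Theta=\{\theta:\ \|\theta\|_\infty\le1,\ \operatorname{rank}\theta_{(l)}\le r\text{ for every unfolding }\theta_{(l)}\},\qquad \kappa=\max(r^k,rp).
$$
We assume $n\ge\kappa$, which implies $N\le n^k$.

The indexing domain $\mathcal S$ is the unit ball of $\mathbb R^d$, with uniform distribution $\nu$. We observe $n$ independent triples $(s_i,\omega_i,y_i)$ with
$$
s_i\sim\nu,\qquad \mathbb P(\omega_i=\omega\mid s_i)=\frac{\pi_\omega(s_i)}N,\qquad y_i=\mathcal M_{\omega_i}(s_i)+\varepsilon_i,
$$
where $\varepsilon_i\sim N(0,1)$ is independent of $(s_i,\omega_i)$. The target is $\theta=\mathcal M(0)$.

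For $a>0$ and $j=\lceil a\rceil-1$, let $\|f\|_{C^a}$ be the maximum of the suprema of the partial derivatives of order at most $j$ and the $(a-j)$-Hölder constants of those of order $j$. Tensor values are measured in $\|\cdot\|_N$. For measurable $f$, put $\|f\|_{C^0}=\sup|f|$.

**Assumption 1.** The field satisfies $\|\mathcal M\|_{C^\alpha}\le1$, $\sup_s\|\mathcal M(s)\|_\infty\le1$ and $\mathcal M(0)\in\Theta$.

As in Huang et al. (2026), the rank condition concerns the target only. Their smoothness condition corresponds to $\alpha=2$.

**Assumption 2.** The sampling weights satisfy $\sum_\omega\pi_\omega(s)=N$ for all $s$, and $\|\pi_\omega-1\|_{C^\gamma}\le\delta$ for all $\omega$.

The population design operator therefore has its eigenvalues in $[(1-\delta)/N,(1+\delta)/N]$ at every location. We call the case $\gamma=0$ a *rough* design. Under these assumptions, the minimax risks with unknown and known design are
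$$
\mathfrak R=\inf_{\hat\theta}\sup_{\pi,\mathcal M}\mathbb E\|\hat\theta-\theta\|_N^2,\qquad
\mathfrak R^{\rm kn}=\sup_\pi\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\|\hat\theta-\theta\|_N^2 .
$$

### 2.2 Detrended local estimator

Let $q=\lceil\alpha\rceil-1$ and $x_n=\kappa\log n/n$. For a large constant $C_0$, set
$$
\ell_0=\min\Big(1,\frac{C_0N\log n}{n}\Big)^{1/d},\qquad
h=\min\Big\{1,\ x_n^{\frac1{2\alpha+d}},\ \big(x_n\ell_0^{2-2\alpha}\big)^{\frac1{2+2\gamma+d}}\Big\},
$$
and $\ell=\max(h,\ell_0)$. When $\ell_0<1$, it is roughly the smallest radius within which every entry is observed.

Split the sample into two halves. If $\ell_0<1$, let $\hat P_\omega$ be a least-squares polynomial of degree $q$ fitted to the first-half observations of entry $\omega$ with $|s_i|\le\ell$. If $\ell_0=1$, set $\hat P_\omega=0$. On the second half, form the detrended responses
$$
Y_i=y_i-\hat P_{\omega_i}(s_i)+\hat P_{\omega_i}(0).
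$$

If $\gamma=0$, let $K$ be the indicator of $\mathcal S$. Otherwise, let $K$ be a bounded kernel supported on $\mathcal S$, with $\int K\,d\nu=1$ and vanishing moments of orders $1,\dots,q+\lceil\gamma\rceil$.

Let $\Theta_n\subset\Theta$ be a $1/n$-net in $\|\cdot\|_\infty$ with $\log|\Theta_n|\le C\kappa\log n$. Such a net exists because the Tucker parametrization has $r^k+krp$ parameters bounded by $\sqrt N$, and is $n^C$-Lipschitz on that range. The estimator is
$$
\hat\theta\in\arg\min_{\vartheta\in\Theta_n}\ \sum_{i\in\text{second half}}K(s_i/h)\,(Y_i-\vartheta_{\omega_i})^2. \tag{2.1}
$$
The fitted trends are very noisy, but their noise averages out across entries and only their bias matters. This is the familiar benefit of an undersmoothed nuisance estimate from a separate sample (Newey and Robins, 2018).

## 3 Recovery Limits

### 3.1 General bounds

Define
$$
\Phi_1(n)=\Big(\frac\kappa n\Big)^{\frac{2\alpha}{2\alpha+d}},\qquad
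\Phi_2(n)=\Big\{\Big(\frac\kappa n\Big)^{1+\gamma}\min\Big(1,\frac Nn\Big)^{\alpha-1}\Big\}^{\frac2{2+2\gamma+d}},
$$
and $\Phi=\Phi_1+\Phi_2$.

**Theorem 1.** *Under Assumptions 1 and 2, the estimator (2.1) satisfies*
$$
\mathbb E\|\hat\theta-\theta\|_N^2\le C\,\Phi(n/\log n).
$$
*Moreover, $c\,\Phi_1(n)\le\mathfrak R^{\rm kn}\le C\,\Phi_1(n/\log n)$ for every $\gamma\ge0$.*

The second statement is a routine extension of the rate in Zhou (2019), included as a benchmark. It shows that a drifting design is harmless when it is known, however rough it is. Our main result is that $\Phi_2$ is the true cost of not knowing it.

**Theorem 2.** *Suppose that either* (i) *$\gamma=0$, or* (ii) *$N\ge n^{1+c_0}$ for a fixed $c_0>0$. For every $\zeta>0$ there is $c_\zeta>0$, not depending on $n,p,r$, such that*
$$
\mathfrak R\ge c_\zeta\,n^{-\zeta}\,\Phi(n).
$$

In both cases, therefore, $\mathfrak R=n^{o(1)}\Phi(n)$. The bound applies to all estimators, regardless of computational cost.

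An informal example shows the mechanism. Let one entry follow the line $b+\langle\xi,s\rangle$ with $\xi\sim N(0,I_d)$, and let it be sampled with weight
$$
\exp\{-b\langle\xi,s\rangle/|s|^2-b^2/(2|s|^2)\}.
$$
This weight is close to one for $|s|\gg |b|$. Given that the entry is sampled at $s$, its slope has mean $-bs/|s|^2$, so its response has the same law as if $b=0$. A second observation of the same entry would expose the shifted slope. The proof overcomes this by making the shift depend on the whole list of locations at which the entry is sampled.

### 3.2 When local borrowing keeps its rate

Let $h_*=(\kappa/n)^{1/(2\alpha+d)}$ be the optimal bandwidth under a known design.

**Corollary 1.** *Let $n\to\infty$ with $\kappa=n^{a+o(1)}$ and $N=n^{a'+o(1)}$, where $a<1$.*

(a) *If $\gamma=0$, then $\mathfrak R/\mathfrak R^{\rm kn}=n^{o(1)}$ if and only if $N\le n^{1+o(1)}h_*^d$.*

(b) *If $a'>1$, then $\mathfrak R=n^{o(1)}(\kappa/n)^{2\beta/(2\beta+d)}$ with $\beta=\min(\alpha,1+\gamma)$. In particular, $\mathfrak R/\mathfrak R^{\rm kn}=n^{o(1)}$ if and only if $\gamma\ge\alpha-1$.*

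The window contains about $nh_*^d$ observations. By part (a), the known-design rate is lost under rough sampling whenever that window misses all but a polynomially small fraction of the entries. By part (b), in the undersampled regime the exponent $4/(d+4)$ of Huang et al. (2026) extends to unknown Lipschitz designs and to no rougher Hölder class. For rough designs with $n\le N$, no amount of field smoothness improves the exponent $2/(d+2)$.

### 3.3 Matrix specializations

Take rank-one $p\times p$ targets, $\alpha=2$, $d=1$ and $n=p^t$. Up to factors $p^{o(1)}$, the minimax risks are as follows.

| Sample size | Known design | Unknown rough design |
|---|---|---|
| $1<t\le2$ | $p^{-4(t-1)/5}$ | $p^{-2(t-1)/3}$ |
| $2\le t\le9/4$ | $p^{-4(t-1)/5}$ | $p^{-(4t-6)/3}$ |
| $t\ge9/4$ | $p^{-4(t-1)/5}$ | $p^{-4(t-1)/5}$ |

The lower bound does not require the neighboring slices to have full rank.

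**Corollary 2.** *Let $k=2$, and let $\bar r$ be a multiple of $2r$ that divides $p$. Add to Assumption 1 the condition that $\operatorname{rank}\mathcal M(s)\le\bar r$ for all $s$. Then Theorem 2 holds with $N$ replaced by $\bar rp$ in condition* (ii) *and in $\Phi_2$.*

In the setting of the table with $n=p^{1.1}$, for example, a polynomial loss already occurs when every slice has rank at most about $p^{0.09}$.

## 4 Discussion

Guarantees for smooth tensor completion that depend only on the rank of the target must draw on information about the design. Knowing it suffices, and so does smoothness of order $\alpha-1$. Without either, the minimax exponent can change.

The results have four limits. The upper and lower bounds differ by a factor $n^{o(1)}$. We do not determine the exponent when $0<\gamma<\alpha-1$, $N\le n^{1+o(1)}$ and $\Phi_2$ dominates $\Phi_1$. The obstruction needs neighboring slices that are more complex than the target, and Corollary 2 gives only the classical bound when $\bar r\asymp r$. Finally, (2.1) uses exhaustive search, and we make no claim about efficient algorithms.

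## Supplementary Material

### S.1 Upper bounds in Theorem 1

The loss is at most 4. We may therefore assume that $h$ is below a small constant, since otherwise $\Phi_1(n/\log n)\ge c$. Put $V=\kappa\log n/(nh^d)$.

**Step 1: the fitted trends.** Write $\mathcal M_\omega=T_\omega+\rho_\omega$, where $T_\omega$ is the Taylor polynomial of degree $q$ at zero. Then $\|\rho(s)\|_N\le C|s|^\alpha$. Let $\varphi(x)$ be the vector of monomials of degree at most $q$.

Suppose that $\ell_0<1$, and put $\mu=n\ell^d/N\ge C_0\log n$. Let $\Gamma_\omega=\sum\varphi(s_i/\ell)\varphi(s_i/\ell)^\top$, summed over the observations used to fit $\hat P_\omega$. Its expectation lies between constant multiples of $\mu I$, and each of its entries has variance at most $C\mu$. For large $C_0$, Bernstein's inequality and $N\le n^k$ show that the event
$$
\mathcal E=\{c\mu I\preceq\Gamma_\omega\preceq C\mu I\text{ for all }\omega\}
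$$
has probability at least $1-Cn^{-2}$. On $\mathcal E$,
$$
\hat P_\omega(s)-T_\omega(s)=\langle e_\omega+z_\omega,\varphi(s/\ell)\rangle, \tag{S.1}
$$
where $e_\omega$ and $z_\omega$ are the least-squares coefficients of $\rho_\omega$ and of the noise. Given the first-half design, the $z_\omega$ are independent $N(0,\Gamma_\omega^{-1})$. Least squares is a projection, so $|e_\omega|^2\le(c\mu)^{-1}\sum\rho_\omega(s_i)^2$. Hence
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,N^{-1}\sum_\omega|e_\omega|^2\Big]\le C\ell^{2\alpha}. \tag{S.2}
$$
The same projection bound and $|\mathcal M_\omega|\le1$ show that the noise-free coefficients of $\hat P_\omega$ are bounded. A Gaussian tail bound for $z_\omega$ then gives $\max_\omega\sup_{|s|\le\ell}|\hat P_\omega(s)|\le C$, except with probability $Cn^{-2}$.

If $\ell_0=1$, these conclusions hold with $\mathcal E$ the whole space, $z_\omega=0$, and $-e_\omega$ the coefficient vector of $T_\omega$.

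**Step 2: the mean criterion.** Let $n_2$ be the size of the second half. The error $\hat\theta-\theta$ minimizes
$$
\mathcal L(D)=\frac1{n_2h^d}\sum_iK(s_i/h)\{D_{\omega_i}^2-2D_{\omega_i}(Y_i-\theta_{\omega_i})\}
$$
over $D\in\Theta_n-\theta$. Given the first half, $\mathcal L(D)$ has mean $N^{-1}\sum_\omega(w_\omega D_\omega^2-2v_\omega D_\omega)$, where by (S.1)
$$
\begin{aligned}
w_\omega&=\int K(x)\pi_\omega(hx)\,d\nu(x),\\
v_\omega&=\int K(x)\pi_\omega(hx)\rho_\omega(hx)\,d\nu(x)-\langle A_\omega,e_\omega+z_\omega\rangle,\\
A_\omega&=\int K(x)\pi_\omega(hx)\{\varphi(hx/\ell)-\varphi(0)\}\,d\nu(x).
\end{aligned}
$$
We have $1/4\le w_\omega\le C$ and $|A_\omega|\le Ch^{1+\gamma}/\ell$. For $\gamma=0$ this is immediate from $h\le\ell$. For $\gamma>0$, expand $\pi_\omega$ at zero with remainder $O(h^\gamma)$ and use the vanishing moments of $K$.

For fixed $D$, the sum $N^{-1}\sum_\omega D_\omega\langle A_\omega,z_\omega\rangle$ is conditionally Gaussian on $\mathcal E$. Its variance is at most $C\|D\|_N^2/(n\ell^d)\le C\|D\|_N^2/(nh^d)$. A union bound over the net gives, except with probability $Cn^{-2}$,
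$$
\Big|N^{-1}\sum_\omega v_\omega D_\omega\Big|\le C(B+\sqrt V)\|D\|_N
\quad\text{for all }D,
$$
where $B^2=h^{2\alpha}+h^{2+2\gamma}\ell^{-2}N^{-1}\sum_\omega|e_\omega|^2$.

**Step 3: fluctuations.** Condition on a first half for which the preceding events hold. Each summand of $\mathcal L(D)$ is bounded in absolute value by $C\mathbf 1\{|s_i|\le h\}|D_{\omega_i}|(1+|\varepsilon_i|)$. Since $\|D\|_\infty\le2$, its $j$th absolute moment is at most $j!\,C^jh^d\|D\|_N^2$ for $j\ge2$.

By Bernstein's inequality and a union bound, every $\mathcal L(D)$ is within $C(\sqrt V\|D\|_N+V)$ of its mean, except with probability $n^{-2}$. Consequently,
$$
c\|D\|_N^2-C(B^2+V)\le\mathcal L(D)\le C(\|D\|_N^2+B^2+V).
$$
Compare $\hat\theta$ with a net point within $1/n$ of $\theta$, and apply (S.2). This yields
$$
\mathbb E\|\hat\theta-\theta\|_N^2\le C(h^{2\alpha}+h^{2+2\gamma}\ell^{2\alpha-2}+V)\le C(h^{2\alpha}+h^{2+2\gamma}\ell_0^{2\alpha-2}+V).
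$$
By the choice of $h$, the right side is at most $CV\le C\Phi(n/\log n)$.

**Known design.** Set $\hat P_\omega=0$, $\ell=1$ and $h=\min\{1,x_n^{1/(2\alpha+d)}\}$. Use the weights $K(s_i/h)/\pi_{\omega_i}(s_i)$, where $K$ has vanishing moments of orders $1,\dots,q$. Then $w_\omega=1$ and $A_\omega=0$. The same argument gives the bound $C(h^{2\alpha}+V)\le C\Phi_1(n/\log n)$. ∎

### S.2 Reduction to one pair of entries

Call an entry *active* if its first index is at most $p/2$. Pair it with the *passive* entry obtained by adding $p/2$ to that index. Given scalar functions $(\pi,M)$, assign $(\pi,M)$ to the active entry and $(2-\pi,0)$ to its partner. The weights then sum to $N$ at every location.

An observation can now be generated in stages. First draw $s\sim\nu$ and, independently, a uniformly random pair. Next select the active member with probability $\pi(s)/2$, and the passive member otherwise. Finally draw the response. The first stage does not depend on the parameters.

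Let $\Pi_0,\Pi_1$ be priors on $(\pi,M)$. For a list $U$ of locations, let $P_v^U$ be the joint law of the selections and responses of one pair at $U$, averaged over $\Pi_v$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma S.1.** *Suppose that under $\Pi_v$, almost surely, $\|\pi-1\|_{C^\gamma}\le\delta$, $\|M\|_{C^\alpha}\le1$ and $M(0)=vb$. Let $U$ be the random list of locations assigned to a fixed pair. If*
$$
\frac N\kappa\,\mathbb E\,H^2(P_0^U,P_1^U)\le\frac12,
$$
*then $\mathfrak R\ge b^2/32$.*

*Proof.* We use Assouad's argument (Tsybakov, 2009). Divide the active half of mode 1 into $r$ equal groups. If $rp\ge r^k$, define a block by fixing a group of mode 1 and an index of mode 2. Otherwise, also divide every other mode into $r$ equal groups, and let the blocks be products of groups. Either way there are $\kappa$ blocks, each with $N/(2\kappa)$ entries. A tensor that is constant on blocks and zero on passive entries has all unfolding ranks at most $r$.

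Give each block $j$ an independent fair bit $v_j$, and draw the parameters of its pairs independently from $\Pi_{v_j}$. Assumptions 1 and 2 then hold. Given the bits and the first stage, distinct pairs produce independent data. Since $H^2$ is subadditive over products, flipping one bit changes the law of the data by at most $1/4$ in $H^2$, and hence by at most $1/2$ in total variation.

Every test of $v_j$ therefore errs with probability at least $1/4$. If $\bar\theta_j$ is the average of an estimator over block $j$, it follows that $\mathbb E(\bar\theta_j-v_jb)^2\ge b^2/16$. The loss is at least $(2\kappa)^{-1}\sum_j(\bar\theta_j-v_jb)^2$, which proves the claim. ∎

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. Take $\pi\equiv1$ and $M=vb\,\psi(\cdot/h_*)$, with $b=ch_*^\alpha$. Then $\mathbb EH^2\le Cb^2nh_*^d/N$, so the lemma applies for small $c$. The design here is fixed, and so
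$$
\mathfrak R\ge\mathfrak R^{\rm kn}\ge c\,\Phi_1(n). \tag{S.3}
$$
This completes the proof of Theorem 1.

### S.3 Priors that react to the sampled locations

Fix $\zeta\in(0,1)$, and put
$$
\lambda=n^{-\zeta},\qquad \tau=(\log n)^{-2},\qquad J=\lceil(k+1)/\zeta\rceil .
$$
From now on, constants may depend on $\zeta$ and on the constant $C_1$ below, and $n$ is sufficiently large.

A prior must choose the regression function before the locations are drawn. The next lemma shows that coupling it with the design imitates a function $F_U$ chosen afterwards.

**Lemma S.2.** *Let $f_0$ be a scalar function and $f,g$ vector functions on $\mathcal S$, all vanishing outside a set $W$. Suppose that $|g|$ and the dimensions of $f$ and $g$ are at most $C_1$. Let $\sigma$ be a polynomial map of degree at most $C_1$, with coefficients bounded by $C_1\lambda$. For a list $U$ in $W$, define*
$$
G(U)=\sum_{s\in U}g(s),\qquad F_U(s)=f_0(s)+\langle\sigma(G(U)),f(s)\rangle .
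$$
*There are priors $\Pi_0,\Pi_1$, with $\Pi_v$ supported on functions*
$$
\pi=\exp(\tau\langle\eta,g\rangle),\qquad M=vf_0+\langle\xi,f\rangle,\qquad |\xi|,|\eta|\le\log n, \tag{S.4}
$$
*such that every list $U$ with at most $J$ points in $W$ satisfies*
$$
H^2(P_0^U,P_1^U)\le C\Delta(U)^2+Cn^{-k-1},\qquad
\Delta(U)=\max_{U'\subset U\cap W}\ \max_{s\in U'}|F_{U'}(s)|.
$$
*An empty maximum is read as zero.*

*Proof.* **Step 1: the priors.** Let $\Lambda$ be the standard Gaussian law of $(\xi,\eta)$. Let $\mathrm{He}_m$ be the Hermite polynomial with multi-index $m$. Define
$$
E(\xi,u)=e^{\langle u,\xi\rangle-|u|^2/2}=\sum_m\frac{u^m\mathrm{He}_m(\xi)}{m!},\qquad
Q(\xi,u)=\sum_{|m|\le J}\frac{u^m\mathrm{He}_m(\xi)}{m!}.
$$
By orthogonality, $\mathbb E_\xi Q=1$, and $\mathbb E_\xi|Q-E|\le C|u|^{J+1}$ for $|u|\le1$.

Expand the polynomial $x\mapsto Q(\xi,\sigma(x/\tau))$ and replace each monomial $x^m$ by $\mathrm{He}_m(\eta)$. Call the result $w(\xi,\eta)$. Apply the identity $\mathbb E[\mathrm{He}_m(\eta)e^{\langle x,\eta\rangle}]=e^{|x|^2/2}x^m$ at $x=\tau G(U')$. For every list $U'$ in $W$, this gives
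$$
\mathbb E_\eta\Big[w(\xi,\eta)\prod_{s\in U'}\pi(s)\Big]=e^{\tau^2|G(U')|^2/2}\,Q\big(\xi,\sigma(G(U'))\big). \tag{S.5}
$$
Taking $U'$ empty shows that $\int w\,d\Lambda=1$.

The polynomial $w-1$ has bounded degree and coefficients at most $C\lambda(\log n)^C$. Hence $w\ge1/2$ on $\mathcal B=\{|\xi|,|\eta|\le\log n\}$. Also $0<\pi<2$ on $\mathcal B$. Define $\Pi_0$ and $\Pi_1$ by restricting $d\Lambda$ and $w\,d\Lambda$, respectively, to $\mathcal B$ and normalizing. Gaussian tails give
$$
\int_{\mathcal B^c}(1+|w|)e^{C|\eta|}\,d\Lambda\le Cn^{-k-1}. \tag{S.6}
$$

**Step 2: the mixture densities.** Observations outside $W$, and responses of the passive entry, carry no information about the parameters. We discard them and assume $U\subset W$. The remaining data are the sublist $U_1$ where the active entry was selected, and its response vector $y$. Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density. Given $(\xi,\eta)$, the data have density
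$$
\prod_{s\in U_1}\frac{\pi(s)}2\prod_{s\in U\setminus U_1}\Big(1-\frac{\pi(s)}2\Big)\,\phi_I\big(y-M|_{U_1}\big).
$$
By (S.6), integrating this expression against the unrestricted measures changes each mixture by at most $Cn^{-k-1}$ in $L^1$.

Expand the second product and apply (S.5). Then replace $Q$ by $E$, which costs a further $C\lambda^{J+1}\le Cn^{-k-1}$ in $L^1$. Multiplication by $E(\xi,u)$ shifts the mean of $\xi$ to $u$. Thus $P_0^U$ and $P_1^U$ are within $Cn^{-k-1}$ in $L^1$ of
$$
p_0(U_1,y)=\sum_{U'}z_{U'}\,\phi_\Sigma(y),\qquad
p_1(U_1,y)=\sum_{U'}z_{U'}\,\phi_\Sigma\big(y-F_{U'}|_{U_1}\big).
$$
Here the sums run over $U_1\subset U'\subset U$, and
$$
z_{U'}=(-1)^{|U'\setminus U_1|}\,2^{-|U'|}e^{\tau^2|G(U')|^2/2},\qquad
\Sigma=I+\big(\langle f(s),f(s')\rangle\big)_{s,s'\in U_1}.
$$

**Step 3: the distance.** We may assume $\Delta(U)\le1$. The coefficients $z_{U'}$ are bounded, and their sum is $2^{-|U|}+O(\tau^2)\ge c$. Since $\Sigma\succeq I$,
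$$
\int\frac{\{\phi_\Sigma(y-u)-\phi_\Sigma(y)\}^2}{\phi_\Sigma(y)}\,dy=e^{u^\top\Sigma^{-1}u}-1\le e^{|u|^2}-1 .
$$
The Cauchy–Schwarz inequality now gives $\sum_{U_1}\int(p_1-p_0)^2/p_0\le C\Delta(U)^2$.

The function $p_1$ may be negative, so replace it by its positive part $p_1^+$. This does not increase its $L^1$ distance to $P_1^U$, and $(\sqrt{p_1^+}-\sqrt{p_0})^2\le(p_1-p_0)^2/p_0$. The lemma follows from the triangle inequality for $H$ and the fact that $H^2$ is at most the $L^1$ distance. ∎

### S.4 Proof of Theorem 2

By (S.3), it suffices to prove the bound with $\Phi_2$ in place of $\Phi$, for small $\zeta$ and large $n$.

**Step 1: scales.** In this section, set
$$
\ell=\min\{1,\lambda(N/n)^{1/d}\},\qquad
b_*=\big\{(\kappa/n)^{1+\gamma}\ell^{d(\alpha-1)}\big\}^{\frac1{2+2\gamma+d}} .
$$
Then $n\ell^d/N\le\lambda^d$ and $b_*^2\ge\lambda^{2\alpha-2}\Phi_2(n)$. In case (ii), take $\zeta\le c_0/d$, so that $\ell=1$. In all cases, therefore, either $\gamma=0$ or $\ell=1$.

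If $\ell\le h_*$, then $b_*\le h_*^\alpha$ and (S.3) suffices. Otherwise $n\ell^{2\alpha+d}>\kappa$. Let $L\ge1$ be the least integer with
$$
n\ell^{2\alpha+d}\lambda^{(2+2\gamma+d)L}\le\kappa . \tag{S.7}
$$
Then $L\le\lceil1/\zeta\rceil$. Put $b=\tau\ell^\alpha\lambda^{1+(1+\gamma)L}$. The minimality of $L$ gives
$$
b^2\ge\tau^2\lambda^{4+2\gamma}b_*^2\ge\tau^2\lambda^{2+2\gamma+2\alpha}\,\Phi_2(n). \tag{S.8}
$$

**Step 2: the functions.** Let $W=\{|s|\le\ell\}$ and write $x=s/\ell$. Take $f_0(s)=b\psi(x)$, and let $f$ have coordinates
$$
f_m(s)=\tau\ell^\alpha\psi(x)x^m,\qquad1\le|m|\le J.
$$
Every $M$ in (S.4) then satisfies $M(0)=vb$ and $\|M\|_{C^\alpha}\le C/\log n\le1$.

Put $\psi_0=1$ and $\psi_t(x)=\psi(x/\lambda^t)$ for $t\ge1$. Define $\chi_t=\psi_{t-1}-\psi_t$ for $1\le t\le L$, and $\chi_{L+1}=\psi_L$. These functions form a nonnegative partition of unity on the unit ball. There, $\chi_t$ vanishes unless $|x|\le\lambda^{t-1}$. For $t\le L$, it also vanishes when $|x|\le\lambda^t/2$.

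For $1\le t\le L$, the *basic functions of level $t$* are
$$
\lambda^{(1+\gamma)t}\chi_t(x)\quad\text{and the }d\text{ coordinates of}\quad\lambda^{(1+\gamma)t}\chi_t(x)\frac{x}{|x|^2},
$$
set to zero outside $W$. They are bounded by a constant. If $\gamma>0$, then $W=\mathcal S$ and $x=s$, and their derivatives of order $j$ are at most $C\lambda^{t(\gamma-j)}$. Interpolating between orders $\lceil\gamma\rceil-1$ and $\lceil\gamma\rceil$ bounds their $C^\gamma$ norms by a constant.

Let $g$ list all products of at most $J$ basic functions, together with $\mathbf 1_W$. It has bounded dimension and bounded $C^\gamma$ norm. Every $\pi$ in (S.4) therefore satisfies $\|\pi-1\|_{C^\gamma}\le C/\log n\le\delta$.

**Step 3: the shift.** For a list $U=(s_1,\dots,s_j)$ in $W$ with $1\le j\le J$, write $x_i=s_i/\ell$ and define
$$
\chi(U)=\sum_{\substack{t_1,\dots,t_j\ge1\\ t_1+\dots+t_j\le L}}\ \prod_{i=1}^j\chi_{t_i}(x_i)\in[0,1].
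$$
We claim that some $\sigma$ allowed by Lemma S.2 gives, for all such lists,
$$
F_U(s)=b\psi(x)\Big[1-\chi(U)+\chi(U)\prod_{i=1}^j\Big(1-\frac{\langle x,x_i\rangle}{|x_i|^2}\Big)\Big]. \tag{S.9}
$$
The last term is read as zero when $\chi(U)=0$.

The bracket is a polynomial in $x$ of degree at most $J$, with constant term one. So the right side equals $f_0+\sum_m\sigma_m(U)f_m$ for some coefficients $\sigma_m(U)$. Since $b/(\tau\ell^\alpha)=\lambda^{1+(1+\gamma)L}$, each $\sigma_m(U)$ is a sum of boundedly many terms
$$
\pm\lambda\cdot\lambda^{(1+\gamma)(L-t_1-\dots-t_j)}\prod_{i=1}^ju_i(s_i),
$$
where $u_i$ is a basic function of level $t_i$. Each prefactor is at most $\lambda$ in absolute value.

The coefficient $\sigma_m(U)$ is symmetric in the points. We may therefore replace each product by its symmetrization
$$
\frac1{j!}\sum_{i_1,\dots,i_j\text{ distinct}}u_1(s_{i_1})\cdots u_j(s_{i_j}).
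$$
By inclusion–exclusion over coinciding indices, this is a fixed polynomial in the sums $\sum_{s\in U}\prod_{i\in I}u_i(s)$, for nonempty $I\subset\{1,\dots,j\}$. These sums are coordinates of $G(U)$.

The length $|U|=\sum_{s\in U}\mathbf 1_W(s)$ is also a coordinate of $G(U)$. Multiply the polynomial obtained for length $j$ by the Lagrange polynomial in $|U|$ that equals one at $j$ and zero at the other points of $\{0,\dots,J\}$. Summing over $j$ gives a map $\sigma$ of degree at most $2J$, with coefficients at most $C\lambda$. This proves the claim.

**Step 4: few lists are informative.** At each $s\in U$, the product in (S.9) vanishes, so $|F_U(s)|\le b\{1-\chi(U)\}$.

Now let $U$ be the random list of one pair, and suppose that it has at most $J$ points in $W$. Then $\Delta(U)\le b$. Moreover, $\Delta(U)=0$ unless some nonempty sublist $U'=(s_1,\dots,s_j)$ has $\chi(U')<1$. In that case the partition of unity supplies $t_1,\dots,t_j\in\{1,\dots,L+1\}$ with
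$$
t_1+\dots+t_j\ge L+1,\qquad |s_i|\le\ell\lambda^{t_i-1}\ \text{ for all }i.
$$
Each observation is assigned to the pair and lies within radius $u\le1$ with probability $2u^d/N$. For fixed $j$ and $(t_i)$, the probability of such a sublist is therefore at most
$$
\prod_{i=1}^j\frac{2n\ell^d\lambda^{d(t_i-1)}}N
\le2^j\Big(\frac{n\ell^d}{N\lambda^d}\Big)^j\lambda^{d(L+1)}
\le2^J\,\frac{n\ell^d\lambda^{dL}}N,
$$
where we used $n\ell^d/N\le\lambda^d$. There are boundedly many choices of $j$ and $(t_i)$. Similarly, $U$ has more than $J$ points in $W$ with probability at most $(2\lambda^d)^{J+1}\le Cn^{-k-1}$.

Lemma S.2, (S.7) and $N\le n^k$ now give
$$
\frac N\kappa\,\mathbb EH^2(P_0^U,P_1^U)\le C\,\frac{b^2n\ell^d\lambda^{dL}}\kappa+\frac Cn\le C\tau^2\lambda^2+\frac Cn\le\frac12 .
$$
By Lemma S.1 and (S.8),
$$
\mathfrak R\ge\tfrac1{32}(\log n)^{-4}\,n^{-(2+2\gamma+2\alpha)\zeta}\,\Phi_2(n).
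$$
Since $\zeta$ is arbitrarily small, the theorem follows. ∎

### S.5 Proofs of the corollaries

*Corollary 1.* In both parts, Theorems 1 and 2 give $\mathfrak R=n^{o(1)}\Phi(n)$ and $\mathfrak R^{\rm kn}=n^{o(1)}\Phi_1(n)$. For $\gamma=0$,
$$
\frac{\Phi_2(n)}{\Phi_1(n)}=\Big\{\frac{\min(1,N/n)}{h_*^d}\Big\}^{\frac{2(\alpha-1)}{2+d}} .
$$
Since $a<1$, the bandwidth $h_*$ is polynomially small, and part (a) follows. For $a'>1$, we have $\Phi_2(n)=(\kappa/n)^{2(1+\gamma)/(2+2\gamma+d)}$, which gives part (b). ∎

*Corollary 2.* Divide the rows into $\bar r$ consecutive groups of equal size. A *cell* is the intersection of one group with one column. Restrict $\mathcal M(s)$ and $\pi(s)$ to be constant on cells, so that every slice has rank at most $\bar r$.

The position of an observation within its cell is uniform and uninformative. The experiment is therefore equivalent to one with $\bar rp$ entries. The $\kappa=rp$ blocks of Lemma S.1 are equal unions of active cells, and the pairing maps cells to cells. Sections S.2–S.4 thus apply with cells in place of entries. ∎
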